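# Transient Chaos beyond the Edge of Criticality in Dense Binary Echo State Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary echo state networks are random recurrent networks with sign activations and weights in $\{-1,0,1\}$. Beyond their Edge of Criticality, a typical initial state soon becomes ordered. We ask how many initial states do not. We consider autonomous networks with $N$ neurons, a fixed link probability in $(0,1)$, nonnegative weight asymmetry, and ties that leave a neuron unchanged. For a typical network beyond the edge, we derive a closed-form asymptotic expression for the fraction of initial states that stay disordered for $T$ steps. It holds after a short initial period and up to $T=N^{1/4}/\operatorname{polylog}N$. For even $N$, we also count the orbits that keep exactly maximal entropy, up to $T=\sqrt N/\operatorname{polylog}N$. At fixed positive asymmetry, almost all initial states therefore freeze within four steps, while others stay disordered for polynomially many.

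## 1. Introduction

Echo state networks [2] compute with a fixed random reservoir. They are often tuned near the boundary between ordered and chaotic dynamics, the Edge of Criticality (EoC). Verzelli, Livi and Alippi [1] introduced binary echo state networks (bESNs) as a simple model of this transition. They located it numerically by sampling initial states and measuring the entropy of the orbits. On one side the entropy stays near its maximum, and on the other the network quickly freezes.

Sampling only sees typical initial states. In this paper, we ask about the others. *When the edge is crossed, does the chaos disappear, or does it only become hard to find?* More precisely, how many of the $2^N$ initial states of one network are still disordered after $T$ steps?

For dense autonomous networks, we answer this with relative error $o(1)$ over polynomially long times. Beyond the edge, the surviving fraction decays geometrically at an explicit rate (Theorem 1). For even $N$, the number of orbits of exactly maximal entropy is asymptotically the same on both sides of the edge (Theorem 2).

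Escape from a chaotic set at a rate set by its instability is a classical idea [5]. The linear instability that appears here is the one predicted by annealed and mean-field calculations [3, 4]. Earlier studies of exceptional states in random networks concern fixed points and cycles of fixed length [6, 7].

When all links are positive, a bESN is majority dynamics on a random digraph. Results on rapid consensus in random graphs [8, 9, 10] take the initial state to be independent of the graph. We know of no earlier polynomial lower bound on the worst-case freezing time of a typical dense directed network.

Our proof conditions on the successive products of the weight matrix with the states, as Bolthausen did for Gaussian matrices [11]. Polynomially many iterations have been analyzed for Gaussian matrices [12], and for a linear iteration with non-Gaussian matrices [13]. Those works describe typical orbits, whereas we need sharp asymptotics for events of probability about $N^{-T/2}$ under discrete weights. We obtain them from a local limit theorem in growing dimension, using Fourier inversion and exponential tilting in the spirit of [14, 15, 16].

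## 2. Background material

### 2.1. Binary echo state networks

The weights $W_{ij}$, $1\le i,j\le N$, are independent. They equal $\pm1$ with probability $\alpha(\frac12\pm d)$, and $0$ otherwise. The mean degree is $\langle k\rangle=\alpha N$, and $d$ is the asymmetry. Throughout, $\alpha\in(0,1)$ is fixed and $d=d(N)\in[0,\frac12]$.

The state $x[n]\in\{-1,1\}^N$ evolves by $x[n+1]=F(x[n])$, where

$$F(x)_i=\operatorname{sgn}\Big(\sum_jW_{ij}x_j\Big).$$

The value of $\operatorname{sgn}(0)$ is left open in [1]. We set $F(x)_i=x_i$ at a tie, as is usual in majority dynamics.

Let $M(x)=\sum_ix_i$. The energy of [1] is $M/N$, and the entropy is the binary entropy of $(1+M/N)/2$. We call $x$ *disordered* if $|M(x)|\le\sqrt N\log N$, so that its entropy is $1-O(\log^2N/N)$. We call it *balanced* if $M(x)=0$.

### 2.2. Probabilistic tools

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\varphi$ for the standard normal density.

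**(T1)** [17] A martingale in a Euclidean space, started at $0$, with increments bounded in norm by $a_1,a_2,\dots$, reaches norm $r$ with probability at most $2\exp(-r^2/2\sum a_i^2)$.

**(T2)** [18] If $\xi$ has independent centered coordinates bounded by $a$, and $\|\Gamma\|\le1$, then $\mathbb P(|\Gamma\xi|>a(\|\Gamma\|_F+r))\le Ce^{-cr^2}$. A real $1$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{r(f-\mathbb Ef)}\le e^{r^2/2}$.

**(T3)** (Brascamp–Lieb, in Ball's form [19].) Let unit vectors $u_j$ and numbers $c_j>0$ satisfy $\sum c_ju_ju_j^\top=I$. For a standard Gaussian vector $\gamma$ and functions $f_j\ge0$,
$$\mathbb E\prod_jf_j(\langle u_j,\gamma\rangle)^{c_j}\le\prod_j\big(\mathbb Ef_j(\langle u_j,\gamma\rangle)\big)^{c_j}.$$

**(T4)** (Local limit theorem with Cramér's tilting [20].) Let $S$ be a sum of $N$ independent signs, with variance $s^2\ge N/2$. If $m\equiv N\pmod 2$ and $y=(m-\mathbb ES)/s$ satisfies $|y|\le N^{1/3}$, then
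$$\mathbb P(S=m)=\frac2s\,\varphi(y)\exp\Big(O\Big(\frac{1+|y|^3}{\sqrt N}\Big)\Big).$$

## 3. Transient chaos in binary ESNs

A weight has mean $\bar w=2d\alpha$ and variance $\sigma^2=\alpha-\bar w^2$. Define

$$\lambda=\sqrt{\frac{2N}{\pi}}\,\frac{\bar w}{\sigma}=\sqrt{\frac{8d^2\langle k\rangle}{\pi(1-4d^2\alpha)}},\qquad 
\vartheta=\sum_{j\in\mathbb Z}(-1)^{jN}e^{-\pi^2j^2N/(2\lambda^2)} .$$

Let $\rho_T$ be the fraction of initial states for which $x[0],\dots,x[T]$ are all disordered. Let $\beta_T$ be the fraction for which they are all balanced. Both are functions of $W$. We write $X\simeq Y$ if $X/Y\to1$ in probability as $N\to\infty$. Below, $C_0$ is a sufficiently large absolute constant.

### 3.1. The escape law

**Theorem 1.** *Let $1\le T=T(N)\le N^{1/4}/(\log N)^{C_0}$.*

*(a) If $\limsup\lambda<1$, then $\rho_T\simeq1$.*

*(b) If $\liminf\lambda>1$ and $\lambda^T/\log N\to\infty$, then*
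$$\rho_T\simeq\sqrt{\frac{2(1-\lambda^{-2})}{\pi}}\;\frac{\log N}{\lambda}\,\Big(\frac{\vartheta}{\lambda}\Big)^{T-1}.\tag{1}$$

The disordered set thus starts to leak at $\lambda=1$, that is, at $\langle k\rangle\sim\pi/(8d^2)$. This is the mean-field instability. It is smaller by a factor $\pi/4$ than the value $1/(2d^2)$ proposed in [1].

The factor $\vartheta$ arises because $M$ is an integer. It tends to $1$ if $d\to0$. For fixed $d>0$, it is a positive constant that depends on the parity of $N$.

### 3.2. Orbits of maximal entropy

**Theorem 2.** *Let $N$ be even and $1\le T=T(N)\le\sqrt N/(\log N)^{C_0}$. For every choice of $d(N)\in[0,\frac12]$,*
$$\beta_T\simeq\Big(\frac{2}{\pi N}\Big)^{(T+1)/2}.$$

This is the value one would get if the states were drawn independently and uniformly.

The proofs show more. In both theorems, all but a vanishing proportion of the counted orbits have all pairwise normalized Hamming distances within $N^{-1/4}$ of $\frac12$. Their energy, entropy and activity (the distance between consecutive states) are therefore those of the chaotic phase in [1].

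**Corollary 3.** *Fix $d>0$. With probability tending to one, all but a fraction $O(\log N/\sqrt N)$ of the initial states reach a fixed point $\pm\mathbf 1$ within four steps. Yet $2^{N-o(N)}$ initial states stay disordered for $\lfloor N^{1/4}/(\log N)^{C_0}\rfloor$ steps. If $N$ is even, $2^{N-o(N)}$ stay balanced for $\lfloor\sqrt N/(\log N)^{C_0}\rfloor$ steps.*

*Proof.* With probability tending to one, $\|W-\bar w\mathbf 1\mathbf 1^\top\|=O(\sqrt N)$ and all row sums exceed $\bar wN/2$. Then, for every $x$ with $M(x)\neq0$, at most $O(N^2/M(x)^2)$ neurons of $F(x)$ disagree with the sign of $M(x)$.

From a state that is not disordered, the minority therefore shrinks to $O(N/\log^2N)$, then to $O(1)$, and then, by the bound on row sums, to zero. Apply Theorem 1 with $T=1$, and then both theorems with the largest allowed $T$. ∎

## 4. Proofs

### 4.1. Revealing the weights

Assume $1\le T\le\sqrt N/L^{C_0}$, and put
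$$L=\log N,\qquad\eta=\sqrt{T/N},\qquad b=\sqrt{2/\pi}<0.8,\qquad\ell=\lambda/\sqrt N=O(1).$$
Multiplicative constants depend only on $\alpha$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le L^CY$ for large $N$, with an absolute exponent $C$ that does not depend on $C_0$. We choose $C_0$ so that $L^C\eta^2\sqrt N=L^CT/\sqrt N\to0$ for all exponents that occur.

An *exploration* is a sequence of queries $x_0=\mathbf 1,x_1,x_2,\dots$, with index at most $2T+2$. Write $M_t=M(x_t)$, and call $x_t$ *tame* if $\ell|M_t|\le L^2\sqrt T$. At prescribed times, including $t=1$, the query $x_t$ is *fresh*: uniform and independent of $W$ and of the past. At other times $x_t=F(x_{t-1})$ if $x_{t-1}$ is tame, and otherwise the exploration ends. Explorations with one or two fresh states will give the first two moments of $\rho_T$ and $\beta_T$.

Let $\mathcal F_t$ be generated by $x_0,\dots,x_t$ and $Wx_0,\dots,Wx_{t-1}$. Let $P_t$ be the projection onto the span of $x_0,\dots,x_{t-1}$, and let $e_0,e_1,\dots$ be the Gram–Schmidt basis of the queries. Put $\omega_i=(W_i-\bar w\mathbf 1)/\sigma$, where $W_i$ is row $i$.

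Each value of the revealed data imposes separate linear conditions on the rows. Given $\mathcal F_t$, the rows are therefore independent, and $\omega_i$ is conditioned only on $P_t\omega_i$.

Call $x_0,\dots,x_t$ *regular* if:

- **(R1)** $|P_ux_u|\le L^8\sqrt T$ for all $u\le t$;
- **(R2)** every $\theta\in\mathcal D=[-\pi,\pi]\times[-\frac\pi2,\frac\pi2]^t$ with $|\theta|\ge N^{-1/4}$ satisfies
$$\sum_j\Big(1-\cos\sum_u\theta_ux_{u,j}\Big)\ge c_1\sqrt N.$$

Here $c_1>0$ is a small absolute constant. Under (R1), the matrix of queries differs by $o(\sqrt N)$ in Frobenius norm from one with orthogonal columns. Its singular values are thus $(1+o(1))\sqrt N$. It follows that
$$(P_{t+1})_{jj}\le10\eta^2,\qquad\|e_t\|_\infty\le\frac2{\sqrt N},\qquad\sum_j\Big|e_{t,j}^2-\frac1N\Big|\prec\eta.\tag{2}$$
For the last two bounds, use $\|P_tx_t\|_\infty\prec\eta\sqrt T$ and $|e_t-x_t/\sqrt N|\prec\eta$.

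### 4.2. A single neuron

Fix a row and drop its index. Let $\bar\omega_t=\mathbb E[\omega\mid\mathcal F_t]$. Its increments decompose as
$$\bar\omega_{t+1}-\bar\omega_t=z_te_t+\Delta_t,\qquad z_t=\langle\omega-\bar\omega_t,e_t\rangle,\qquad P_{t+1}\Delta_t=0.$$
Both $z_t$ and $\Delta_t$ are conditionally centered, and $\Delta_0=0$ by exchangeability. So $\bar\omega_t=A_t+B_t$, with the martingales $A_t=\sum_{u<t}z_ue_u$ and $B_t=\sum_{u<t}\Delta_u$.

The row is *good* at time $t$ if $|z_u|\le L^2$ for $u<t$, and $\|A_u\|_\infty\le L^4\eta$ and $|B_u|\le1/L$ for $u\le t$. Otherwise it is *bad*.

All the integers $\langle W_i,x_u\rangle$ have the parity of the row's degree. Call a value of $z_t$ *admissible* if it makes $\langle W_i,x_t\rangle$ an integer of this parity. For regular queries, the admissible values form a progression with step of order $N^{-1/2}$.

**Lemma 4.** *Let $t\ge1$, let $x_0,\dots,x_t$ be regular, and let the row be good at time $t$. Conditionally on $\mathcal F_t$:*

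*(i) $\mathbb P(|z_t|>L^2)\le e^{-L^3}$.*

*(ii) For some $v=1+O_\prec(N^{-1/2})$, the admissible values $|z|\le L^2$ have probabilities proportional to $e^{-z^2/2v}\big(1+O_\prec(\eta/\sqrt N)\big)$.*

*(iii) If $|z_t|\le L^2$, then $|\Delta_t|\le L^7\eta$.*

*Proof.* Write $e=e_t$, $P=P_{t+1}$, and let $\Theta=A_t+P_tB_t$ be the known value of $P_t\omega$. Goodness and (2) give
$$\|\Theta\|_\infty\le2L^4\eta,\qquad|\langle\Theta,\mathbf 1\rangle|\le L^2\sqrt N.$$
We first study $\langle\omega,e\rangle$, which is a translate of $z_t$. Let $z$ be an admissible value for it, with $|z|\le L^5\sqrt T$. Put $\Psi=\Theta+ze$, so that $\|\Psi\|_\infty\le3L^5\eta$. In Steps 1 and 2, probabilities refer to an unconditioned row, with the queries fixed.

*Step 1: inversion.* The numbers $\sigma\langle\omega-\Psi,x_u\rangle$ are integers of a common parity. Put $\gamma=\sigma\sum_u\theta_ux_u$. The average of $e^{\mathrm i\langle\gamma,\omega-\Psi\rangle}$ over $\theta\in\mathcal D$ is then the indicator of $P\omega=\Psi$. On that event $\langle\Psi,\omega-\Psi\rangle=0$, so we may replace $\mathrm i\gamma$ by $\Psi+\mathrm i\gamma$.

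Let $\Phi(y)=e^{-y^2/2}\,\mathbb Ee^{y\omega_1}$, where $\omega_1$ is one entry. Taking expectations and changing variables gives
$$\mathbb P(P\omega=\Psi)=C_*e^{-|\Psi|^2/2}\,\mathbb E\Big[\mathbf 1_{\theta\in\mathcal D}\prod_j\Phi(\Psi_j+\mathrm i\gamma_j)\Big].\tag{3}$$
Here $\gamma$ is now a standard Gaussian vector in the range of $P$, and $C_*=e^{O(TL)}$ does not depend on $z$.

Near zero, $\Phi=e^V$ with $V(y)=\kappa y^3/6+O(|y|^4)$ and $\kappa=\mathbb E\omega_1^3$. Let $\tilde\gamma_j$ be $\gamma_j$ clipped to $[-L^4\eta,L^4\eta]$, and set
$$Z=\Theta+\mathrm i\tilde\gamma,\qquad K_z=\sum_jV(Z_j+ze_j).$$
With $V'$ applied coordinatewise, $|V'(Z+ze)|\prec\eta^2\sqrt N$. So $K_z$ is $o(1)$-Lipschitz in both $\gamma$ and $z$. By (T2), $e^{K_z-\mathbb EK_z}\to1$ in every $\mathrm L^p$. Also $N\eta^4=T^2/N$, so
$$\mathbb EK_z=\frac\kappa6\sum_j(\Psi_j^3-3\Psi_jP_{jj})+o(1).$$

*Step 2: the rest of the integral.* When $\|\gamma\|_\infty\le L^4\eta$, we have $\theta\in\mathcal D$, and the integrand in (3) is $e^{K_z}$. By (2), the complementary event has probability at most $e^{-cL^8}$.

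Suppose $L^4\eta<\|\gamma\|_\infty\le c_0$, for a small constant $c_0$. The integrand then has modulus at most
$$\exp\Big(\mathbb EK_z+o(1)+Q(\gamma)+C\sum_j\gamma_j^4\Big),\qquad Q(\gamma)=-\frac\kappa2\sum_j\Psi_j(\gamma_j^2-P_{jj}).$$
The centered quadratic form $Q$ has Frobenius norm $O(\|\Psi\|_\infty\sqrt T)=o(1)$, so $\mathbb Ee^{3Q}=O(1)$. Apply (T3) with $c_j=P_{jj}$ and the normalized columns of $P$. For small $c_0$, this gives
$$\mathbb E\exp\Big(3C\sum_j\gamma_j^4\mathbf 1_{|\gamma_j|\le c_0}\Big)\le\prod_j(1+C'P_{jj})^{P_{jj}}=O(1).$$
By Hölder's inequality, this region contributes at most $e^{\mathbb EK_z-cL^8}$.

Suppose $\|\gamma\|_\infty>c_0$. Then $|\theta|\ge c_0/\sqrt{5T}\ge N^{-1/4}$. A weight takes each of the values $0$ and $1$ with probability bounded below, so
$$\big|\mathbb Ee^{(\Psi_j+\mathrm i\gamma_j)\omega_1}\big|\le e^{-c(1-\cos(\gamma_j/\sigma))}\,\mathbb Ee^{\Psi_j\omega_1}.$$
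By (R2), the contribution of this region relative to $e^{\mathbb EK_z}$ is at most $\exp(O(TL)+O_\prec(T\eta)-c\sqrt N)$. We conclude that
$$\mathbb P(P\omega=\Psi)=C_*e^{-|\Theta|^2/2-z^2/2}\;\mathbb Ee^{K_z}\,\big(1+O(e^{-L^7})\big).\tag{4}$$

Inserting $\omega_j$ in (3) replaces one factor $\Phi(y)$ by $y\Phi(y)+\Phi'(y)$, and the same estimates apply. Since $(I-P)(\Psi+\mathrm i\gamma)=0$, we get
$$(I-P)\,\mathbb E[\omega\mid P\omega=\Psi]=(I-P)\frac{\mathbb E[V'(Z+ze)e^{K_z}]}{\mathbb Ee^{K_z}}+O(e^{-L^6}).\tag{5}$$

*Step 3: tails.* By (4), the conditional probabilities of the admissible $|z|\le L^5\sqrt T$ are proportional to $e^{-z^2/2+o(1+|z|)}$. Also $\mathbb P(P_t\omega=\Theta)\ge e^{-CL^8T}$. By (T1), larger $|z|$ have unconditional probability at most $2e^{-cL^{10}T}$. Thus $\langle\omega,e\rangle$ has conditional mean $o(1)$, and (i) follows.

*Step 4: expansion.* Let $|z|\le2L^2$, $R=K_z-K_0$, and $\mathbb E^*f=\mathbb E[fe^{K_0}]/\mathbb Ee^{K_0}$. The weight in $\mathbb E^*$ is bounded in every $\mathrm L^p$.

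Since $e\perp\mathbf 1$, (2) gives $\sum_je_j^3=\sum_je_j(e_j^2-1/N)\prec\eta/\sqrt N$. Taylor's formula therefore gives
$$R=zR_1+z^2R_2+O_\prec(\eta/\sqrt N),$$
where
$$R_1=\sum_je_jV'(Z_j),\qquad R_2=\frac12\sum_je_j^2V''(Z_j)=\frac\kappa{2N}\sum_jZ_j+O_\prec(\eta^2).$$
Here $R_1=o(1)$, and its Lipschitz constant in $\gamma$ is $\prec\eta$. Every $\mathrm L^p$ norm of $R_2$ is $\prec N^{-1/2}$. Expanding to second order about $\mathbb E^*R$, and using $\eta^2\le N^{-1/2}$, we obtain
$$\log\mathbb E^*e^R=z\,\mathbb E^*R_1+z^2\Big(\mathbb E^*R_2+\tfrac12\mathbb E^*(R_1-\mathbb E^*R_1)^2\Big)+O_\prec(\eta/\sqrt N).$$
The coefficients are real, by the symmetry $\gamma\to-\gamma$. The coefficient of $z^2$ is $\prec N^{-1/2}$.

By (4), $\langle\omega,e\rangle$ is thus a discrete Gaussian up to relative error $O_\prec(\eta/\sqrt N)$. Its mean is within $O_\prec(\eta/\sqrt N)$ of the Gaussian's center. This proves (ii).

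Finally, $|V'(Z+ze)-V'(Z)|\le CL^6\eta$ and $|V'(Z)|\le1$, and $R$ is $CL^6\eta$-Lipschitz in $\gamma$. So (5) is within $CL^6\eta$ of $(I-P)\mathbb E^*V'(Z)$, which does not depend on $z$. The vector $\Delta_t$ is the left side of (5) minus its conditional mean. With (i), this proves (iii). ∎

We now restore the row index. Let $\bar\omega_t$ denote the matrix of conditional means, and put $h_t=\bar\omega_tx_t/\sqrt N$. Let $\varpi$ be the indicator vector of the rows of even degree.

With our tie rule, $F(x)_i=\operatorname{sgn}(\langle W_i,x\rangle+\varpi_ix_i)$. This threshold lies midway between admissible values, so replacing the sum in Lemma 4(ii) by an integral costs only $O(1/N)$. Hence, for a good row,
$$\mathbb E[F(x_t)_i\mid\mathcal F_t]=\operatorname{erf}\Big(\frac{a_i}{\sqrt{2v_i}}\Big)+O_\prec\Big(\frac\eta{\sqrt N}\Big),\qquad a_i=h_{t,i}+\frac{\bar wM_t+\varpi_ix_{t,i}}{\sigma\sqrt N},\tag{6}$$
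with $v_i=1+O_\prec(N^{-1/2})$.

### 4.3. The whole network

Our events have probability about $N^{-T/2}$, so the exceptional events must be rarer still. For this we have to tolerate some bad rows.

**Proposition 5.** *With probability at least $1-e^{-TL^2}$, the following hold at all times $t\ge1$ of an exploration, with $\mu=\mathbb E[F(x_t)\mid\mathcal F_t]$.*

*(a) The queries are regular, at most $T$ rows are bad, and $\langle\varpi,x_t\rangle\prec\sqrt{NT}$. The good rows of $\bar\omega_t$ form a matrix of norm at most $(1+o(1))\sqrt N$.*

*(b) If $x_t$ is tame, then $|\mu|\le20L^7\sqrt T$ and $\sum_i\mu_i=\lambda M_t+O_\prec(T)$.*

*(c) If $x_t$ is not tame, then $|\sum_i\mu_i|\ge\frac12L^2\sqrt{NT}$.*

*Proof.* Stop the exploration at the first query that breaks regularity. Let $\mu_t=\mathbb E[x_t\mid\mathcal F_{t-1}]$ and $\chi_t=x_t-\mu_t$. We list three groups of estimates, each failing with probability at most $e^{-cTL^3}$, and then argue by induction.

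*Few rows turn bad.* Under any adaptive choice of regular queries, a given row turns bad with probability at most $e^{-L^3/2}$. This follows from Lemma 4(i), (iii) and (T1) applied to $z_0$, to $B_t$ and to the coordinates of $A_t$.

Let $U_{t,i}$ be the conditional probability that row $i$ is or becomes bad, given $x_0,\dots,x_{t-1}$ and that row's answers, maximized over all adaptive regular continuations. This is a supermartingale with $U_{0,i}\le e^{-L^3/2}$. The rows are conditionally independent, so products of the $U_{t,i}$ over distinct rows are also supermartingales. Hence $T$ rows turn bad with probability at most $N^Te^{-TL^3/2}$.

*Concentration.* Let $z_t^\flat$ be the vector $(z_{t,i})_i$, and $\Delta_t^\flat$ the matrix with rows $\Delta_{t,i}$. In both, replace row $i$ by zero if it is bad at time $t$ or if $|z_{t,i}|>L^2$. By Lemma 4(i), this changes the zero conditional means negligibly.

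Let $\mathsf Z_t$ have columns $z_0^\flat,\dots,z_{t-1}^\flat$, and let $B_t^\flat=\sum_{u<t}\Delta^\flat_u$. The rows of $B_t^\flat$ have norm at most $2/L$.

By (T1), $|z_t^\flat|^2\le(1+1/L)N$. By (T2), the projection of $z_t^\flat$ onto the earlier columns has norm at most $L^4\sqrt T$. Since $L^4T=o(\sqrt N)$, these bounds give
$$\|\mathsf Z_t\|\le(1+o(1))\sqrt N.\tag{7}$$
By (T1), with a net of the unit sphere for the first bound,
$$|\mathsf Z_t^\top\mathbf 1|\le L^4\sqrt{NT},\qquad|\Delta_t^{\flat\top}\mathbf 1|\le L^9T,\qquad|B_t^{\flat\top}\mathbf 1|\le L^9T^{3/2}.\tag{8}$$
By (T2),
$$|\Gamma\chi_{t+1}|\le L^2\sqrt T\tag{9}$$
when $\Gamma$ is $P_{t+1}$, or $B_t^\flat/\sqrt N$, or the projection onto $\varpi$ or onto $B_t^{\flat\top}\mathbf 1$. For $t=0$, we use that $x_1$ is independent of $\varpi$.

*Condition (R2).* Fix $t$, and fix $\theta$ as in (R2). Suppose first that $x_1,\dots,x_t$ are independent and uniform. The variables $Y_j=1-\cos\sum_u\theta_ux_{u,j}$ are then independent, and
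$$\mathbb EY_j=1-\prod_u\cos\theta_u\ge c\min(1,|\theta|^2),\qquad\mathbb EY_j^2\le C\min(1,|\theta|^4).$$
By the Paley–Zygmund inequality and (T1), the event $\mathcal A=\{\sum_jY_j<2c_1\sqrt N\}$ has probability at most $e^{-c_2N}$ for some constant $c_2>0$.

Now consider the exploration, continued with fresh states if it has ended. Put $\mathcal L=\prod_{u,j}(1+\mu_{u,j}x_{u,j})$, over $1\le u\le t$. Successive conditioning gives
$$\mathbb E[\mathbf 1_{\mathcal A}/\mathcal L]\le e^{-c_2N},\qquad\mathbb E\Big[\mathcal L\Big/\prod_{u,j}(1+\mu_{u,j}^2)\Big]=1.$$
By Cauchy–Schwarz, $\mathcal A\cap\{\sum_u|\mu_u|^2\le c_2N/2\}$ has probability at most $e^{-c_2N/4}$. Take a union bound over an $N^{-2}$-net of the allowed $\theta$, which has size $e^{O(TL)}$. Outside an event of probability $e^{-cN}$, (R2) then holds whenever $\sum_{u\le t}|\mu_u|^2\le c_2N/2$.

*Induction.* Assume all these estimates. Suppose $|\mu_u|\le20L^7\sqrt T$ for $u\le t+1$; fresh states have $\mu_u=0$. Then (9) gives (R1) and the bound on $\langle\varpi,x_{t+1}\rangle$. Condition (R2) holds because $\sum_u|\mu_u|^2=o(N)$. The norm bound in (a) follows from (7) and $\|B^\flat_{t+1}\|_F\le2\sqrt N/L$.

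On the rows that are good at time $t+1$, the vector $h_{t+1}$ equals
$$h^\flat=\frac1{\sqrt N}\Big(\mathsf Z_{t+1}\big(\langle e_u,x_{t+1}\rangle\big)_{u\le t}+B_t^\flat x_{t+1}+\Delta_t^\flat x_{t+1}\Big).$$
By (7), (9) and $\|\Delta_t^\flat\|_F\le L^7\sqrt T$,
$$|h^\flat|\le(1+o(1))|\mu_{t+1}|+2L^7\sqrt T.$$
By (8) and (9), the three terms contribute $O_\prec(T)$, $O_\prec(T^2/\sqrt N)$ and $O_\prec(T)$ to $\langle\mathbf 1,h^\flat\rangle$. Deleting the bad rows changes this sum by at most $\sqrt T|h^\flat|\prec T$.

Let $x_{t+1}$ be tame, and let $\mu=\mathbb E[F(x_{t+1})\mid\mathcal F_{t+1}]$. We use (6) and $|\operatorname{erf}(a/\sqrt2)|\le b|a|$ on the good rows, and $|\mu_i|\le1$ on the bad ones. This gives
$$|\mu|\le0.9\,|\mu_{t+1}|+2L^7\sqrt T\le20L^7\sqrt T,$$
which closes the induction.

Next use $\operatorname{erf}(a/\sqrt2)=ba+O(a^2)$ in (6). Over the good rows, $\sum a_i^2\prec T$ and $b\sum a_i=\lambda M_{t+1}+O_\prec(T)$. This proves (b).

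For (c), replace $M_{t+1}$ in (6) by $\pm L^2\sqrt T/\ell$ with the same sign. Repeat the last calculation and use the monotonicity of $\operatorname{erf}$. ∎

### 4.4. Proof of Theorem 1

Given $\mathcal F_t$, the sum $M(F(x_t))$ consists of independent signs. Under Proposition 5(b), its mean is $\lambda M_t+O_\prec(T)$ and its variance is $N-O_\prec(T)$.

If $\limsup\lambda<1$, every disordered state is tame. By (T1), each step then leaves the disordered set with probability $N^{-\omega(1)}$. This proves (a).

For (b), let $\varepsilon=L^CT/\sqrt N$ for a suitable $C$, so that $\varepsilon T\to0$. By (T4), for tame $x_t$ and $|m|\le L\sqrt N$ of the parity of $N$,
$$\mathbb P\big(M(F(x_t))=m\mid\mathcal F_t\big)=\frac2{\sqrt N}\,\varphi(\xi)\,e^{O(\varepsilon(1+|\xi|))},\qquad\xi=\frac{m-\lambda M_t}{\sqrt N}.\tag{10}$$
We may assume (10) at every tame step. Indeed, we can alter the law of $(M_t)$ after the first failure of Proposition 5, at a cost of $e^{-TL^2}$. By Proposition 5(c) and (T1), a state that is not tame has a disordered successor with probability at most $e^{-cTL^4}$. Both errors are negligible against the square of the right side of (1).

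Write $Y_n=M(x[n])/\sqrt N$ and $\xi_n=Y_{n+1}-\lambda Y_n$. Up to these errors, $\mathbb E\rho_T$ lies between the two sums
$$\Sigma_\pm=(1\pm o(1))\sum_{Y_0,\dots,Y_T}\frac2{\sqrt N}\varphi(Y_0)\prod_{n<T}\frac2{\sqrt N}\varphi(\xi_n)\,e^{\pm C\varepsilon(1+|\xi_n|)}.$$
The sums run over paths in $(N+2\mathbb Z)/\sqrt N$ with $|Y_n|\le L$ for $n\le T$ and $\lambda|Y_n|\le L^2\sqrt T$ for $n<T$. An exploration with two fresh states likewise places $\mathbb E\rho_T^2$ between $\Sigma_-^2$ and $\Sigma_+^2$. By Chebyshev's inequality, it suffices to show that both sums are asymptotic to the right side of (1).

We read the paths backwards. By Poisson summation,
$$g(y):=2\ell\sum_{M\in N+2\mathbb Z}\varphi(y-\ell M)=\sum_{j\in\mathbb Z}(-1)^{jN}e^{-\pi^2j^2/(2\ell^2)}\cos\frac{\pi jy}\ell .$$
The function $g$ is bounded above and away from zero. It is $O(\ell)$-Lipschitz, has period $2\ell$ and mean one, and satisfies $g(0)=\vartheta$.

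Given $Y_{n+1}$, choose $Y_n$ with probability $2\ell\varphi(\xi_n)/g(Y_{n+1})$. Under this backward chain, the $\xi_n$ have uniformly subgaussian conditional laws. Moreover,
$$\Sigma_\pm=(1\pm o(1))\,\lambda^{-T}\frac2{\sqrt N}\sum_{|Y_T|\le L}\mathbb E_{Y_T}\Big[\varphi(Y_0)\prod_{n=1}^Tg(Y_n)\;e^{\pm C\varepsilon\sum_n(1+|\xi_n|)}\,\mathbf 1_{\rm constraints}\Big].$$
The constraints hold whenever all $|\xi_n|\le\min(1,\lambda-1)L$, which has probability $1-o(1)$. Also $\sum_{n<T}|Y_n|\le(L+\sum_n|\xi_n|)/(\lambda-1)$, so
$$\prod_{n=1}^{T-1}g(Y_n)=\vartheta^{T-1}\exp\Big(O\Big(\frac{L+\sum_n|\xi_n|}{\sqrt N}\Big)\Big).$$
Here the implied constant also depends on $\liminf\lambda$. Since $\varepsilon T\to0$, both exponential corrections tend to $1$ in $\mathrm L^2$.

Finally,
$$Y_0=\lambda^{-T}Y_T-\sum_{n<T}\lambda^{-n-1}\xi_n,$$
and the first term tends to zero uniformly. Pass to a subsequence along which $\lambda$ has a limit in $(1,\infty]$. If the limit is infinite, then $Y_0\to0$ in probability. If it is finite, then $\ell\to0$ and $T\to\infty$, the $\xi_n$ become independent standard normals, and $Y_0$ is asymptotically centered normal with variance $1/(\lambda^2-1)$.

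In both cases $\mathbb E_{Y_T}\varphi(Y_0)\sim\sqrt{(1-\lambda^{-2})/2\pi}$. Since $\frac2{\sqrt N}\sum_{|y|\le L}g(y)\sim2L$, we obtain (1). ∎

### 4.5. Proof of Theorem 2

Put $q=\sqrt{2/(\pi N)}$ and $p_t=\mathbb P(M_{t+1}=0\mid\mathcal F_t)$. Balanced states are tame. Proposition 5(b) and (T4) give $p_t\le q(1+C/\sqrt N)$ at a balanced state, and the same bound holds at a fresh start. Using two fresh states,
$$\mathbb E\beta_T^2\le\big(q(1+C/\sqrt N)\big)^{2T+2}+e^{-TL^2}=(1+o(1))\,q^{2T+2}.$$
By Chebyshev's inequality, it remains to prove $\mathbb E\beta_T\ge(1-o(1))q^{T+1}$. This needs a finer estimate of the conditional mean, but only for most balanced orbits.

Explore one orbit. Let $\hat{\mathbb P}$ be the law under which each step is drawn conditionally on $\mathcal F_t$ and on $M_{t+1}=0$. Let $\tau$ be the first time $t\ge1$ at which a conclusion of Proposition 5 fails, or some row is bad, or the bound
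$$|\langle w,h_t\rangle|\le L^{14}\eta\,|w|\tag{11}$$
fails for $w=\mathbf 1$ or for a coordinate vector $w$. After time $\tau$, the law $\hat{\mathbb P}$ may be continued arbitrarily.

For $1\le t<\tau$, all $a_i\prec\eta$ in (6). So $\mu_{t+1,i}=ba_i+O_\prec(\eta/\sqrt N)$, and therefore
$$|\mu_{t+1}-bh_t|=O(1),\qquad\sum_i\mu_{t+1,i}\prec\sqrt T.\tag{12}$$
By (T4), $p_t=q(1+O(N^{-1/2}))$. This also holds for $t=0$. Hence
$$\mathbb E\beta_T\ge\hat{\mathbb E}\Big[\mathbf 1_{\tau>T}\prod_{t=0}^Tp_t\Big]=(1+o(1))\,q^{T+1}\,\hat{\mathbb P}(\tau>T).$$
We show that each of the three ways of stopping by time $T$ has $\hat{\mathbb P}$-probability $o(1)$.

*Proposition 5 fails.* On $\mathcal F_{\tau\wedge T}$, the density of $\hat{\mathbb P}$ with respect to $\mathbb P$ is at most $N^T$. So this case has probability at most $N^Te^{-TL^2}$.

*A row turns bad.* Apply (T4) to the other $N-1$ neurons. It shows that conditioning on $M_{t+1}=0$ multiplies the probabilities of one row's answers by at most $1+C/\sqrt N$. Before $\tau$, the process $(1+C/\sqrt N)^{-t}U_{t,i}$ is thus a $\hat{\mathbb P}$-supermartingale. This case has probability $O(Ne^{-L^3/2})$.

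*The bound (11) fails first at time $t$.* Regard $z_u$ as the vector, and $\Delta_u$ as the matrix, formed by all the rows. Let $u<\tau$, and let $y$ be $\mathcal F_u$-measurable. By (T1) and Lemma 4,
$$|\langle y,\chi_{u+1}\rangle|\le L|y|,\qquad|\langle y,z_u\rangle|\le L^3|y|,\qquad|\Delta_u^\top y|\le L^8\eta|y|,\tag{13}$$
except with conditional probability $N^{-\omega(1)}$. The same is true under $\hat{\mathbb P}$, because $p_u\ge1/N$. We apply (13) to only polynomially many vectors, so we may assume it for all of them.

We have
$$\sqrt N\langle w,h_t\rangle=\sum_{u<t}\Big(\langle w,z_u\rangle\langle e_u,x_t\rangle+\langle\Delta_u^\top w,x_t\rangle\Big).$$
Let $r=\max(0,t-\lceil L^2\rceil)$. By (R1) and (13), the terms with $u\ge r$ contribute $O(L^{13}\sqrt T|w|)$.

If $r\ge1$, the other terms sum to $\langle y_0,x_t\rangle$, where $y_0=\bar\omega_r^\top w$ is $\mathcal F_r$-measurable. By (13) and the orthogonality of the $e_u$,
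$$|y_0|\le(L^3\sqrt T+L^8T\eta)|w|\le2L^3\sqrt T|w|.$$
Put $G=b\,\bar\omega_r/\sqrt N$. All rows are good at time $r$, so Proposition 5(a) gives $\|G\|\le0.9$.

For $r\le u<t$ and $\mathcal F_r$-measurable $y$, (13) gives $|(\bar\omega_u-\bar\omega_r)^\top y|\le CL^5|y|$. Together with (12) and (13), this yields
$$\langle y,x_{u+1}\rangle=\langle G^\top y,x_u\rangle+O(L^5|y|).$$
Iterate this from $x_t$ back to $x_r$, along the vectors $(G^\top)^jy_0$. The result is
$$|\langle y_0,x_t\rangle|\le\big(CL^5+0.9^{L^2}\sqrt N\big)|y_0|=O(L^8\sqrt T|w|).$$
Hence $|\langle w,h_t\rangle|=O(L^{13}\eta|w|)$, and (11) holds after all. This proves Theorem 2. ∎

For the statement on Hamming distances, note that (R1) gives $|\langle x_u,x_t\rangle|/N\le L^8\eta\le N^{-1/4}$ for $u<t$. The expected fraction of initial states that are counted but violate this is $O(e^{-TL^2})$. By Markov's inequality, this is negligible against $\rho_T$ and $\beta_T$.

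## 5. Conclusions

In a dense autonomous bESN, disordered orbits persist beyond the EoC. The edge is the point at which they start to escape, and each further step retains a fraction asymptotic to $\vartheta/\lambda$ of them, in the range of Theorem 1. At fixed positive asymmetry and even $N$, four steps erase almost every initial state up to a global sign, but the slowest states need at least $N^{1/2-o(1)}$ steps.

Our results do not cover sparse or driven networks. For bounded $\lambda$, they describe the exit from the disordered set and not the motion after it. We also prove no upper bound on the longest transient. Extrapolating Theorem 2 would exhaust the $2^N$ initial states at about $2N/\log_2N$ steps, and we leave open whether this is the true order at fixed positive asymmetry.
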